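# Vetoes versus Votes: The Complexity of Role Mining with Negative Authorizations

Claude

*Autonomous unpublished manuscript*

**Abstract**—Extended Boolean matrix decomposition (EBMD) mines roles that can deny permissions as well as grant them. Denials can shrink a role set exponentially, so the hardness of ordinary role mining does not settle the complexity of EBMD. We show that this complexity depends on how conflicts are resolved. When denials override grants, as in EBMD, it is NP-hard for every $\varepsilon>0$ to distinguish $N\times N$ matrices generated by $N^\varepsilon$ ordinary roles from matrices that need $N^{1-\varepsilon}$ EBMD roles. For arbitrary priority lists, we prove the same gap with $N^{1/2-\varepsilon}$ under randomized reductions, and with $N^{1-\varepsilon}$ if the Small Set Expansion Hypothesis also holds. In contrast, when conflicts are resolved by majority, a randomized polynomial-time algorithm finds $O(k^4\log N)$ roles whose error is at most $O(k^2)$ times that of the best $k$-role EBMD. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we obtain a dichotomy for all monotone conflict resolution functions defined by linear inequalities in the numbers of grants and denials. Policies of size polynomial in the ordinary optimum and $\log N$ can be mined efficiently exactly when the function does not stop counting at a fixed bound.

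**Index Terms**—RBAC, role mining, negative authorization, conflict resolution, EBMD, hardness of approximation.

## 1 Introduction

Role mining seeks a small set of roles that explains a given user-to-permission matrix. Lu, Vaidya, Atluri, and Hong [1] added negative authorizations to this task in order to express exceptions and separation of duty. They proved hardness for subproblems in which one factor of the decomposition is fixed, and gave heuristics for the full problem. Their work leaves a basic question open: if a small set of roles exists, do negative authorizations let us find a comparably small description?

There is reason to hope so. Suppose that each of $N$ users has one private permission. This requires $N$ ordinary roles. With denials, $2\lceil\log_2N\rceil+1$ roles suffice: grant everything, and then, for each bit position, deny the permissions whose index differs from the user's in that bit. The standard hardness reductions for ordinary role mining place their difficulty on just such a diagonal.

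Any model with denials must also resolve conflicts. Suppose that two of Alice's roles grant "deploy" and a third denies it. In EBMD, the denial is a veto. In a priority list, the first applicable rule decides. Under majority resolution, Alice keeps the permission. All three are established ways to combine policies [2].

We show that this choice determines whether mining is tractable. The table describes exact reconstruction, in polynomial time, of an $N\times N$ matrix generated by $k$ unknown ordinary roles. In the first three rows, $k\le N^\varepsilon$.

| Resolution | Output size | Assumption |
|---|---|---|
| Deny-overrides (EBMD) | $N^{1-\varepsilon}$ is unattainable | $\mathrm P\ne\mathrm{NP}$ |
| Priority list | $N^{1/2-\varepsilon}$ is unattainable | $\mathrm{NP}\not\subseteq\mathrm{BPP}$ |
| Priority list | $N^{1-\varepsilon}$ is unattainable | also the Small Set Expansion Hypothesis (SSEH) |
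| Majority | $O(k^2\log N)$, by a randomized algorithm | none |

Since $N$ roles always suffice, the exponents in the first and third rows are optimal.

We make three contributions. First, we determine the approximability exponent of the number of EBMD roles (Theorem 1). Second, we show that arbitrary priorities do not remove the hardness (Theorems 2 and 3). Third, we give a mining algorithm for majority resolution that tolerates errors in the input, and classify the monotone linear counting functions (Theorems 4 and 5).

## 2 Decompositions and Conflict Resolution

Let $A\in\{0,1\}^{m\times n}$ have users as rows and permissions as columns. A *rectangle* is the product of an arbitrary set of rows and an arbitrary set of columns. A *rule* is a rectangle labeled *permit* or *deny*.

**Definition 1 (Boolean rank).** $\operatorname{br}(A)$ is the least number of all-one rectangles covering the ones of $A$. It equals the least number of ordinary roles.

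**Definition 2 (EBMD and majority decomposition).** Let $B\in\{-1,0,1\}^{m\times k}$ and $C\in\{0,1\}^{k\times n}$. Let $p_{ij}$ and $d_{ij}$ count the indices $l$ with $B_{il}C_{lj}=1$ and $B_{il}C_{lj}=-1$, respectively. As an *EBMD* with $k$ roles, $(B,C)$ grants $(i,j)$ when $p_{ij}\ge1$ and $d_{ij}=0$. As a *majority decomposition*, it grants $(i,j)$ when $p_{ij}>d_{ij}$.

As in [1], the negative entries may be placed in $C$ instead of $B$. Our results hold for both forms. We write $\operatorname{er}(A)$ for the least number of roles in an exact EBMD. Each role amounts to one permit rule and one deny rule.

**Definition 3 (Priority list).** A priority list is a sequence of rules. The first rule containing an entry decides it, and the default is to deny. We write $\operatorname{pr}(A)$ for the least length of a list computing $A$.

Listing the denials first gives $\operatorname{pr}(A)\le2\operatorname{er}(A)\le2\operatorname{br}(A)$.

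**Definition 4 (Counting function).** Let $f:\mathbb N^2\to\{0,1\}$. An *$f$-policy* is a multiset of rules. It gives the value $f(p,d)$ to an entry lying in $p$ permit rules and $d$ deny rules. We call $f$

- *monotone* if it is nondecreasing in $p$ and nonincreasing in $d$;
- *linear* if it is a Boolean combination of linear inequalities with integer coefficients;
- *saturating* if there is a $\tau$ such that $f(p,d)=f(\min(p,\tau),\min(d,\tau))$ for all $p,d$.

Deny-overrides and permit-overrides are saturating. The conditions $p>d$ and $p>2d$ are not.

## 3 Problems

**Problem 1 (Exact mining).** Given $A$, find a smallest policy computing $A$ under a prescribed method of conflict resolution.

**Problem 2 (Constraint-aware role mining, CRM [1]).** Given $A$ and $k$, find a $k$-role EBMD with the fewest wrong entries. In the *conservative* version, no zero of $A$ may be granted.

We write $\operatorname{opt}_k(A)$ for the optimum of Problem 2.

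## 4 Computational Complexity Analysis

Throughout this section, instances are assumed to be sufficiently large in terms of the fixed constants. "With high probability" means with probability $1-o(1)$.

For a graph $\Gamma$, let $M_\Gamma(v,v')=0$ if $vv'$ is an edge, and $M_\Gamma(v,v')=1$ otherwise. In particular, the diagonal consists of ones. We will twice use a consequence of the greedy bound for independent sets:

$(*)$ If a graph has $z$ vertices, independence number at most $a$, and maximum degree at most $z/(2a)$, then $z\le2a$.

Indeed, $a\ge z/(1+z/(2a))$.

Our starting point is the gap reduction of Feige and Kilian [4], as derandomized by Zuckerman [5]. For every $\eta>0$, it is NP-hard to distinguish $n$-vertex graphs with chromatic number $\chi\le n^\eta$ from those with independence number $\alpha\le n^\eta$.

**Lemma 1.** *For every $\eta>0$, it is NP-hard to distinguish $u$-vertex graphs with $\operatorname{br}(M_\Gamma)\le u^\eta$ (YES) from those with $\alpha(\Gamma)\le u^\eta$ (NO). This holds even when the zeros of $M_\Gamma$ can be covered by $u^\eta$ all-zero rectangles.*

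**Proof.** Fix an integer $s\ge3/\eta$. Take an $n$-vertex graph $G$ with $\chi(G)\le n^{1/s}$ or $\alpha(G)\le n^{1/s}$. As in [3], let $H$ be its $s$th lexicographic power: two strings are adjacent when their first differing coordinates are adjacent in $G$. Then $\alpha(H)=\alpha(G)^s$.

Fix an optimal coloring of $G$. For each string of $s$ colors, take the rectangle of pairs $(x,y)$ that both have those colors. For each $i\le s$, each string of $i-1$ colors, and each vertex $v$, take the pairs whose prefixes both have those colors, with $x_i=v$ and with $y_i\ne v$ nonadjacent to $v$. These rectangles are all-one and cover the ones of $M_H$. Thus $\operatorname{br}(M_H)\le(sn+1)\chi(G)^s$.

Let $\Gamma$ have vertex set $V(H)^s$, with two tuples adjacent when they are adjacent in some coordinate. Then $u=n^{s^2}$, and $M_\Gamma$ is the $s$th Kronecker power of $M_H$. In the first case $\operatorname{br}(M_\Gamma)\le n^{3s}\le u^\eta$. In the second, $\alpha(\Gamma)\le n^s\le u^\eta$. One rectangle for each coordinate and each vertex of $H$ covers the zeros, and $sn^s\le u^\eta$. □

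### 4.1 Deny-Overrides

In an exact EBMD, every deny rectangle is all-zero. We therefore add ones to $M_\Gamma$ that destroy all large all-zero rectangles. The added ones must have small Boolean rank, and must not make the diagonal much easier to cover.

Fix an integer $b\ge5$, put $c=b^2$, and let $q$ be a large prime. For each polynomial $f$ over $\mathbb F_q$ of degree less than $c$, define
$$W_f=\{(z,f(z),f'(z),\dots,f^{(b-1)}(z)):z\in\mathbb F_q\}\subseteq U=\mathbb F_q^{b+1}.$$
Two distinct sets share fewer than $b$ points, since each common point gives a root of multiplicity at least $b$ of the difference. The next lemma is the list-recovery argument for multiplicity codes [8], [9], [10].

**Lemma 2.** *Any $t=q^{b+2}$ of the sets $W_f$ cover $\Omega_b(|U|)$ points.*

**Proof.** Put $h=\lfloor q/((b+1)c)\rfloor$, and suppose that the union has fewer than $h^{b+1}$ points. Some nonzero polynomial $Q(z,Y_0,\dots,Y_{b-1})$ with individual degrees below $h$ vanishes on it. For each of our polynomials $f$, the substitution $Q[f]=Q(z,f,\dots,f^{(b-1)})$ has degree below $q$ and vanishes on $\mathbb F_q$. Hence $Q[f]=0$.

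Differentiate $Q$ repeatedly with respect to its highest-indexed $Y$-variable. In fewer than $bh$ steps we reach a nonzero polynomial in $z$ alone. So for each $f$, some $Q'$ in this chain, with highest variable $Y_j$, satisfies $Q'[f]=0$ and $(\partial Q'/\partial Y_j)[f]\ne0$. The latter polynomial is nonzero at some $z_0\in\mathbb F_q$.

Differentiating the identity $Q'[f]=0$ now determines all higher derivatives of $f$ at $z_0$ from $f(z_0),\dots,f^{(j)}(z_0)$. Since $q>c$, these determine $f$. There are thus at most $bh\cdot q\cdot q^b<t$ such polynomials, a contradiction. □

**Theorem 1.** *For every $\varepsilon>0$, it is NP-hard to distinguish $N\times N$ matrices with $\operatorname{br}(A)\le N^\varepsilon$ from those with $\operatorname{er}(A)\ge N^{1-\varepsilon}$.*

**Proof.** Take $b\ge\max(5,5/\varepsilon)$ and apply Lemma 1 with $\eta=1/(2c)$. Choose a prime $q\in[u^{1/c},2u^{1/c}]$. The rows and columns are indexed by the $N=q^c$ polynomials. Map these to $V(\Gamma)$, at most $2^c$ to each vertex, and pull back $\Gamma$ to a graph $\Gamma'$. Then $\operatorname{br}(M_{\Gamma'})\le q$ in the YES case, and $\alpha(\Gamma')\le q$ in the NO case.

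Let $E$ be the Cayley graph on $U$ with generators $s(1,z,\dots,z^b)$, where $s\ne0$ and $z\in\mathbb F_q$. Its degree is less than $q^2$. A nonzero polynomial of degree at most $b$ has at most $b$ roots, so the nontrivial normalized eigenvalues of $E$ have absolute value at most $b/(q-1)$.

Set $R(f,g)=1$ when an edge of $E$ joins $W_f$ to $W_g$. Then $\operatorname{br}(R)\le|U|$. By Lemma 2 and the expander mixing lemma, $R$ has no all-zero $t\times t$ submatrix.

Call $f$ *clean* if $R(f,f)=0$. For random $f$, the derivative vectors at two distinct points are independent and uniform, by Hermite interpolation. The corresponding points of $W_f$ are therefore adjacent with probability at most $q^{1-b}$. Since $q^{3-b}\le1/2$, at least half of the polynomials are clean.

The reduction outputs $A=M_{\Gamma'}\vee R$. In the YES case, $\operatorname{br}(A)\le q+q^{b+1}\le N^\varepsilon$.

In the NO case, consider an exact EBMD with $K$ roles. Each deny rectangle has a side with fewer than $t$ polynomials. Discard these polynomials, at most $Kt$ in total. On the remaining principal submatrix, the permit rectangles are all-one and cover the diagonal. Let $S$ be the set of remaining clean polynomials whose diagonal entries lie in one given permit rectangle. Then $A$ is all-one on $S\times S$.

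Put $L=2q^4$. While some point lies in at least a $1/L$ fraction of the current sets $W_f$, but not in all of them, keep only the sets containing it. After $b$ steps only one set could remain. We therefore end with $S'\subseteq S$, where $|S'|\ge|S|/L^b$, such that each point lies in all the sets of $S'$ or in less than a $1/L$ fraction of them.

For $f\in S'$, no $E$-neighbor of a point of $W_f$ lies in all the sets, because $f$ is clean. Hence $R(f,g)=1$ for at most $q^3|S'|/L=|S'|/(2q)$ members $g\in S'$. Every edge of $\Gamma'$ inside $S'$ must be a one of $R$, so $(*)$ gives $|S'|\le2q$. Consequently,
$$N/2\le K(t+2qL^b)\le Kq^{5b}/2,$$
and $K\ge N^{1-5/b}$. □

Thus, unless $\mathrm P=\mathrm{NP}$, neither CRM nor conservative CRM has a polynomial-time approximation with any finite ratio, even if the algorithm may use $N^{1-\varepsilon}$ times the prescribed number of roles.

### 4.2 Priority Lists

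A priority list handles the preceding instances easily. It permits the off-diagonal ones, denies the other off-diagonal entries with $O(\log N)$ rules, and then permits everything. We need a different construction.

Let $M$ be a Boolean matrix on $V\times V$, let $r,D$ be integers, and put $\Omega=[r]\times V$. Write $x\in\Omega^D$ as $x_j=(b_j(x),v_j(x))$. We say that $x$ has the *blocks* $(j,b_j(x))$ and the *tokens* $(j,x_j)$. Coordinate $j$ *fires* at $(x,y)$ if
$$b_j(x)=b_j(y)\quad\text{and}\quad M(v_j(x),v_j(y))=1.$$
Define $F(x,y)=1$ when some coordinate fires. Clearly $\operatorname{br}(F)\le Dr\operatorname{br}(M)$.

Fix an integer $\kappa\ge4$, and put $c=5\kappa$ and $\eta=1/(3\kappa(c+1))$. Take $M=M_\Gamma$ from Lemma 1. For a large absolute constant $C$, set
$$N=u^2,\quad r=\lceil u^{1/\kappa}\rceil,\quad D=\lceil C\ln u\rceil,\quad t=D^4ru,\quad L=512D^3u^\eta.$$
Form $A$ by sampling $N$ rows and $N$ columns of $F$ independently and uniformly.

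**Lemma 3.** *With high probability, the following hold.*

*(a) Any two rows share at most $c$ blocks.*

*(b) Each token belongs to at most $2u/r$ rows.*

*(c) Let $X$ and $Y$ be sets of at least $t$ rows and at least $t$ columns. Let $J$ be a set of at most $c$ coordinates such that each block outside $J$ belongs to fewer than $|X|/L$ rows of $X$. Then some $x\in X$ and $y\in Y$ share exactly one block outside $J$, and they have the same token at that coordinate.*

**Proof.** Part (a) fails with probability at most $N^2(D/r)^{c+1}=o(1)$. Part (b) follows from the Chernoff bound, since the mean is $u/r$.

For (c), first fix a set containing less than $3/4$ of the $Dru$ tokens. A random column has all its tokens in this set with probability at most $(3/4)^D\le1/(2N)$. Some $t$ columns do so with probability at most $2^{-t}$. By a union bound over $2^{Dru}$ sets, with high probability any $t$ columns cover at least $3/4$ of the tokens.

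A *plan* consists of a set $J$ of at most $c$ coordinates, a set $T$ containing at least $3/4$ of the tokens, and a string $y_e\in[r]^D$ for each $e\in T$. There are $2^{O(D^3ru)}=2^{o(t)}$ plans. Call a block $(j',b)$ *popular* if, for some $j$, at least $ru/(256D)$ tokens $e\in T$ at coordinate $j$ satisfy $y_e(j')=b$. At most $256D^3$ blocks are popular.

Call a row $x$ *obstructed* if both of the following hold:

- It has no popular block outside $J$.
- Every $j\notin J$ with $e=(j,x_j)\in T$ has a *partner* $j'\notin J\cup\{j\}$ with $b_{j'}(x)=y_e(j')$.

Fix a plan and a random row. Except with probability $e^{-\Omega(D)}$, at least $D/2$ coordinates outside $J$ have their tokens in $T$. If the row is then obstructed, at least $D/4$ coordinates have an earlier partner with an unpopular block, or at least $D/4$ have a later one.

Expose the coordinates in increasing order. Given the past, a coordinate has such an earlier partner with probability at most $D/(256D)=2^{-8}$. The first alternative therefore has probability at most $2^D2^{-2D}$. Reversing the order gives the same bound for the second.

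A row is thus obstructed with probability $e^{-\Omega(D)}\le1/(2N)$, and at least $t/2$ rows are obstructed with probability at most $2^{-t/2}$. With high probability, no plan obstructs $t/2$ rows.

Given $X,Y,J$, let $T$ be the set of tokens occurring in $Y$. Let $y_e$ be the block string of a column in $Y$ containing $e$. More than half of the rows of $X$ have no popular block outside $J$, so one of these rows is not obstructed. Its coordinate without a partner gives the required pair. □

**Theorem 2.** *Fix $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm distinguishes $N\times N$ matrices with $\operatorname{br}(A)\le N^\varepsilon$ from those with $\operatorname{pr}(A)\ge N^{1/2-\varepsilon}$.*

**Proof.** Use the matrix above with $\kappa>2/\varepsilon$. In the YES case, $\operatorname{br}(A)\le Dru^\eta\le N^{1/\kappa}$. Assume now that we are in the NO case and that the conclusions of Lemma 3 hold.

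Call an entry a *pure one* if exactly one coordinate $j$ fires and $x_j=y_j$. The token $(j,x_j)$ is its *witness*. Call zeros and pure ones *relevant*. Put $\lambda=L(u^\eta+2)$ and $\Lambda=u^{1/\kappa}$, so that $\lambda^{c+1}\le\Lambda$.

*Cleaning.* Let $P$ be a family of more than $\Lambda$ relevant entries with distinct rows. Start with $J=\emptyset$. While some block $(j,b)$ with $j\notin J$ belongs to at least a $1/L$ fraction of the current rows, keep only their entries and add $j$ to $J$. Then keep the largest of the following classes:

1. the entries whose column lacks this block;
2. for each of the at most $u^\eta$ rectangles covering the zeros of $M$, the entries whose column has this block and whose pair $(v_j(x),v_j(y))$ lies in that rectangle;
3. the entries at which $j$ fires.

Each step loses a factor of at most $\lambda$. By (a), there are at most $c$ steps. We obtain a family $P'$ with $|P'|\ge|P|/\Lambda$, having rows $X'$ and columns $Y'$. Each block outside $J$ belongs to fewer than $|X'|/L$ rows of $X'$. A coordinate of type 1 or 2 fires nowhere on $X'\times Y'$.

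*Rectangles with no pure one.* Suppose that such a rectangle contains at least $\Lambda t$ zeros with distinct rows and distinct columns. Clean this family. Type 3 cannot occur, so (c) produces a pure one in the rectangle, a contradiction. Deleting the rows and columns of a maximal such family therefore removes all relevant entries of the rectangle. This deletes at most $\Lambda t$ rows and at most $\Lambda t$ columns.

*Rectangles with no zero.* Suppose that such a rectangle contains at least $3\Lambda u^\eta$ pure ones with distinct rows and distinct witnesses. Clean this family, so that $|P'|\ge3u^\eta$. Each column shares a block outside $J$ with at most $D|P'|/L\le|P'|/(2u^\eta)$ rows of $X'$. Since the rectangle has no zero, $J$ must contain a coordinate $j$ of type 3. It is unique because the entries are pure.

The entries $(x,y)\in P'$ give distinct vertices $v_j(x)=v_j(y)$ of $\Gamma$. If the vertices given by $(x,y)$ and $(x',y')$ are adjacent, no coordinate of $J$ fires at $(x',y)$. Then $x'$ and $y$ must share a block outside $J$. These vertices therefore induce a graph of maximum degree at most $|P'|/(2u^\eta)$. By $(*)$, $|P'|\le2u^\eta$, a contradiction.

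Take a maximal family of pure ones in the rectangle with distinct rows and distinct witnesses. Delete every row containing one of its witnesses. By maximality, this removes all pure ones of the rectangle. By (b), it deletes at most $6\Lambda u^{1+\eta}/r\le\Lambda t$ rows.

*The list.* Process a list of $K$ rules in order, treating the default as a final rule covering everything. We maintain a submatrix in which no processed rule contains a relevant entry. The next rule then decides every surviving relevant entry that it contains. Its restriction therefore has no pure one or has no zero, and one of the two deletions restores the invariant.

At the end, no relevant entry survives. By (b), however, each column shares a block with at most $2DN/r<N/2$ rows, and is zero in all the other rows. We must therefore have deleted all columns or at least half of the rows. Thus $(K+1)\Lambda t\ge N/2$, which gives $K\ge u^{1-3/\kappa}\ge N^{1/2-\varepsilon}$. □

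### 4.3 The Optimal Exponent for Priority Lists

The Small Set Expansion Hypothesis [7] is used only through the following result of Manurangsi [6, Lemma 9]. Under SSEH, for every sufficiently small $\delta>0$, it is NP-hard to distinguish two cases for an $n\times n$ Boolean matrix $M$:

- YES: there is an all-one rectangle with both sides of size at least $n/3$.
- NO: there is no all-one rectangle with both sides of size at least $\delta n$.

We must turn one hidden rectangle into a small cover of *all* the ones, while also eliminating large all-zero rectangles. Below, $F$ is built from $M$ as in Section 4.2, and $\mu$ denotes uniform probability measure.

**Lemma 4.** *Let $r\ge19$, $0<\beta<1/2$, and $\ell=\lceil\log_2(rn)\rceil$. Suppose that $M$ is a NO instance with $\delta=2\beta^2$. If $X,Y\subseteq\Omega^D$ have measure at least $\beta$, then the zeros of $F$ in $X\times Y$ have measure at least $(1-1/r)^D(\beta^4/2)^\ell$.*

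**Proof.** Put $\gamma=\beta^2/2$ and $\Phi(z)=\max(z^2-\gamma^2,0)^\ell$. We prove the lower bound $(1-1/r)^D\Phi(z)$ for arbitrary $X,Y$, where $z=\mu(X)\mu(Y)$, by induction on $D$. The cases $D=0$ and $z\le\gamma$ are immediate.

Let $f(b,v)$ and $g(b,v)$ be the measures of the sections of $X$ and $Y$ at the first coordinate. Let $f_b$ and $g_b$ be their averages over $v$.

Suppose that $f_bg_b\ge8z$ for some $b$. Then $f_b,g_b\ge8\gamma$. The sets $\{v:f(b,v)\ge f_b/2\}$ and $\{v:g(b,v)\ge g_b/2\}$ have density at least $4\gamma=\delta$. So there are $v,v'$ with $M(v,v')=0$ and $f(b,v)g(b,v')\ge2z$. This choice of first coordinates does not fire and has probability $(rn)^{-2}\ge4^{-\ell}$. Since $\Phi(2z)\ge4^\ell\Phi(z)$, induction gives the bound.

Otherwise, put $\phi_b=f_b/\mu(X)$, $\psi_b=g_b/\mu(Y)$, and $\sigma=\operatorname{Var}\phi+\operatorname{Var}\psi$. Both functions have mean one. Also $\min(\phi_b,\psi_b)<3$, so
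$$|\phi_b\psi_b-1|\le3(|\phi_b-1|+|\psi_b-1|).$$
Hence $\mathbb E(\phi\psi)^2=1+2\operatorname{Cov}(\phi,\psi)+\mathbb E(\phi\psi-1)^2\le1+19\sigma$, and
$$\mathbb E_{b\ne b'}\,\phi_b^2\psi_{b'}^2\ge\frac{r(1+\sigma)-(1+19\sigma)}{r-1}\ge1.$$
The event $b\ne b'$ has probability $1-1/r$ and prevents firing. Conditioned on it, $(f(b,v)g(b',v'))^2$ has mean at least $z^2$. Since $\Phi$ is a nondecreasing convex function of $z^2$, induction and Jensen's inequality finish the proof. □

The next lemma is a bipartite form of the container argument of Kleitman and Winston [13].

**Lemma 5.** *Fix $a\in\{0,1\}$ and $w,\beta>0$. Suppose that, in every rectangle of a matrix with both sides of measure at least $\beta$, the entries different from $a$ have measure at least $w$ in the whole matrix. Then each set $S$ of at most $1/w$ columns can be assigned a* container, *a set of rows or a set of columns of measure less than $\beta$, with the following property. Every all-$a$ rectangle $X\times Y$ has a side contained in the container of some $S\subseteq Y$.*

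**Proof.** Let $X_S$ consist of the rows equal to $a$ throughout $S$. Let $Y_S$ consist of the columns that differ from $a$ on a subset of $X_S$ of measure less than $w$. By hypothesis, one of these two sets has measure less than $\beta$. Take it as the container.

Given $X\times Y$, start with $S=\emptyset$ and repeatedly add a column of $Y\setminus Y_S$. Each step reduces $\mu(X_S)$ by at least $w$. We stop with $|S|\le1/w$, $X\subseteq X_S$, and $Y\subseteq Y_S$. □

**Theorem 3.** *Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix $0<\varepsilon<1$. No randomized polynomial-time algorithm distinguishes $N\times N$ matrices with $\operatorname{br}(A)\le N^\varepsilon$ from those having no monochromatic $t\times t$ submatrix, where $t=\lceil N^\varepsilon\rceil$.*

**Proof.** We may assume that at least $1/9$ of the entries of $M$ are ones, since otherwise it is a NO instance. For constants $r,\beta,C$, put
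$$D=\lceil C\ln n\rceil,\qquad N=\lceil e^{D/500}\rceil,\qquad T=\left\lceil\frac{2\ln(2N)}{\ln(1/\beta)}\right\rceil,\qquad s=72r.$$
Choose the constants in this order:

1. Take $r\ge19$ so large that $(1-1/r)^D\ge N^{-\varepsilon/4}$.
2. Take $\beta$ so small that $(18r^2)^T\le N^{\varepsilon/3}$, and set $\delta=2\beta^2$.
3. Take $C$ so large that $(\beta^4/2)^\ell\ge N^{-\varepsilon/4}$ and $n^s\le N^{\varepsilon/3}$.

Sample $N$ rows and $N$ columns independently and uniformly from $(\Omega^D)^T$, and set
$$A(x,y)=\bigwedge_{i=1}^T F(x^i,y^i).$$
This takes polynomial time.

*YES case.* Let $P\times Q$ be the large all-one rectangle of $M$. Call factor $i$ *good* for $(x,y)$ if at least $D/(18r)$ coordinates $j$ satisfy
$$b_j(x^i)=b_j(y^i),\qquad v_j(x^i)\in P,\qquad v_j(y^i)\in Q.$$
By the Chernoff bound, a factor is bad with probability at most $e^{-D/(72r)}$. Except with probability $N^2T^se^{-D}=o(1)$, every entry has fewer than $s$ bad factors.

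Generate an all-one rectangle of $A$ as a product of rectangles, one for each factor. First choose a uniformly random set $I$ of fewer than $s$ factors. For $i\in I$, choose uniformly from a cover of $F$ by at most $Drn$ all-one rectangles. For $i\notin I$, choose a uniform block $(j,b)$ and use
$$\{b_j=b,\ v_j\in P\}\times\{b_j=b,\ v_j\in Q\}.$$
By considering the event that $I$ is its set of bad factors, we see that any given one of $A$ is covered with probability at least
$$\pi=((T+1)Drn)^{-s}(18r^2)^{-T}.$$
Hence $\operatorname{br}(A)\le\lceil3\pi^{-1}\ln N\rceil\le N^\varepsilon$.

*NO case, all-one submatrices.* By Lemma 4, Lemma 5 applies to $F$ with $a=1$ and $w=N^{-\varepsilon/2}$. An all-one $t\times t$ submatrix of $A$ determines a container in every factor. At least $T/2$ of these containers constrain the same side.

For a fixed choice of containers, the probability that $t$ samples on that side satisfy the constraints is at most $(N\beta^{T/2})^t\le2^{-t}$. There are at most $(|\Omega|^D+1)^{T/w}=2^{o(t)}$ choices. With high probability, no such submatrix exists.

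*NO case, all-zero submatrices.* Let $F_1$ be the matrix $F$ for $D=1$. In any rectangle of $F_1$ with sides of measure at least $0.99$, the ones have measure at least $(1/9-0.02)/r\ge1/(12r)$.

Apply Lemma 5 with $a=0$, and take a union bound over the positions of $S$. It shows that $g$ random rows and $g$ random columns of $F_1$ form an all-zero submatrix with probability at most
$$(g+1)^{12r}\,0.99^{\,g-12r}\le e^{-g/200},$$
for a sufficiently large constant $g$. For $F$, the bound is $e^{-gD/200}$. Since $TN^{2g}e^{-gD/200}=o(1)$, with high probability no factor vanishes on any $g$ sampled rows and $g$ sampled columns.

If $A$ had an all-zero $t\times t$ submatrix, some factor would vanish on at least $t^2/T$ of its entries. The Kővári–Sós–Turán theorem [14] bounds this number by $O_g(t^{2-1/g})$. This is a contradiction, since $T=O(\log N)$. □

**Corollary 1.** *Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix $0<\varepsilon<1$. No randomized polynomial-time algorithm finds, for every $N\times N$ matrix with $\operatorname{br}(A)\le N^\varepsilon$, a priority list with $K\le N^{1-\varepsilon}$ rules and fewer than $N^{2-\varepsilon}/(K+1)^2$ errors. In particular, none finds an exact list of that length.*

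**Proof.** The matrix computed by a $K$-rule list has a monochromatic square of side $\sigma=\lfloor N/(K+1)\rfloor$. Otherwise, process the rules and the default in order. Each is monochromatic on the surviving submatrix and can be removed by deleting fewer than $\sigma$ rows or fewer than $\sigma$ columns. Some entry would then survive even the default, which is impossible.

Apply Theorem 3 with $\varepsilon/4$. In its second case, every $t\times t$ part of this square contains an error. There are thus at least $\lfloor\sigma/t\rfloor^2\ge N^{2-\varepsilon}/(K+1)^2$ errors. Checking the algorithm's output would distinguish the two cases. □

## 5 Algorithms

### 5.1 Majority Resolution

Under majority resolution, a role need not be correct on any large rectangle. A small correlation with the input is enough, and semidefinite programming can supply it.

**Algorithm 1 (Majority mining).** The input is $A$ and a parameter $\gamma$. Write $\sigma_{ij}=2A_{ij}-1$.

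1. Over vectors $u_i,v_j$ of squared length at most $\gamma$, minimize $\sum_{i,j}\max(0,1-\sigma_{ij}\langle u_i,v_j\rangle)$ to additive accuracy $1/4$.
2. Call $(i,j)$ *safe* if $\sigma_{ij}\langle u_i,v_j\rangle\ge1/2$. Give each vector a private coordinate that raises its squared length to exactly $\gamma$.
3. Draw $K=\lceil8\pi^2\gamma^2\ln(2mn)\rceil$ independent standard Gaussian vectors $g_l$. Set $B_{il}=\operatorname{sign}\langle g_l,u_i\rangle$ and $C_{lj}=\mathbf 1[\langle g_l,v_j\rangle>0]$.
4. Repeat Step 3 until the majority decomposition $(B,C)$ is correct on every safe entry.

**Theorem 4.** *Given $A$ and $k\le\min(m,n)$, one can find in expected polynomial time a majority decomposition with $O(k^4\log(2mn))$ roles and at most $(8k^2+2)\operatorname{opt}_k(A)$ errors. Relative to the best $k$ ordinary roles, the bounds improve to $O(k^2\log(2mn))$ roles and $8k+2$ times the optimal error. Both statements also hold when the output and the benchmark are required to be conservative.*

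**Proof.** For an optimal $k$-role EBMD, consider the scores
$$S_{ij}=2p_{ij}-2kd_{ij}-1.$$
They are at least $1$ on granted entries and at most $-1$ elsewhere. They are inner products of vectors of dimension $k+1$, with squared lengths at most $4k^3+1$ on the signed side and $k+1$ on the other. After rescaling, all squared lengths are at most $\gamma=4k^2$. For ordinary roles, the bounds are $4k+1$ and $k+1$, so $\gamma=4k$ suffices.

Let $e$ be the benchmark's number of errors. The semidefinite program in Step 1 has value at most $(\gamma+1)e$. Each unsafe entry contributes more than $1/2$, so at most $2(\gamma+1)e$ entries are unsafe.

The random hyperplane identity [20] gives
$$\mathbb E[B_{il}C_{lj}]=\frac1\pi\arcsin\frac{\langle u_i,v_j\rangle}{\gamma}.$$
On a safe entry, this has sign $\sigma_{ij}$ and magnitude at least $1/(2\pi\gamma)$. By Hoeffding's inequality, the entry is decided incorrectly with probability at most $e^{-K/(8\pi^2\gamma^2)}\le1/(2mn)$. Step 3 therefore succeeds with probability at least $1/2$.

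For the conservative version, multiply the objective terms at the zeros of $A$ by $4(\gamma+1)mn$. The benchmark pays nothing on these terms. An unsafe zero would cost more than $2(\gamma+1)mn$, so every zero is safe. □

Trying $k=1,2,\dots$ gives an exact majority decomposition with
$$O\big(\min\{\operatorname{br}(A)^2,\operatorname{er}(A)^4\}\log(2mn)\big)$$
roles for every nonzero $A$.

### 5.2 All Monotone Linear Counting Functions

**Theorem 5.** *Fix a monotone linear counting function $f$.*

1. *If $f$ is not saturating, an exact $f$-policy with $O(\operatorname{br}(A)^2\log(2mn))$ rules can be found for every nonzero $A$ in expected polynomial time.*
2. *If $f$ is saturating, then, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm finds an exact $f$-policy with $(\operatorname{br}(A)\log(2mn))^{O(1)}$ rules for every nonzero $A$.*

**Proof.** For the first part, it suffices to simulate majority resolution on $K$ rules by an $f$-policy with $O(K)$ rules. Since $f$ is not saturating, either
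$$\{(p,d):f(p,d)\ne f(p+1,d)\}$$
has unbounded first coordinate, or
$$\{(p,d):f(p,d)\ne f(p,d+1)\}$$
has unbounded second coordinate. These sets are definable in Presburger arithmetic, and hence are semilinear [21]. The relevant set therefore contains an arithmetic progression along which that coordinate increases. From it we can choose $(p^*,d^*)$ with that coordinate at least $K$ and with $p^*+d^*=O(K)$.

In the first case, replace each of the $K_-$ deny rules by at most two disjoint permit rules covering its complement. Add $p^*-K_-$ permit rules and $d^*$ deny rules that each cover the whole matrix. An entry with original counts $(p,d)$ now has counts $(p^*+p-d,d^*)$. By monotonicity, it is granted exactly when $p>d$.

In the second case, replace each of the $K_+$ permit rules by disjoint deny rules covering its complement. Add $d^*+1-K_+$ deny rules and $p^*$ permit rules that each cover the whole matrix. The new counts are $(p^*,d^*+1+d-p)$. Again, the entry is granted exactly when $p>d$.

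For the second part, suppose that $f$ saturates at $\tau$, and consider an $f$-policy with $K$ rules. For every choice of $p\le\tau$ permit rules and $d\le\tau$ deny rules, take their intersection and give it the effect $f(p,d)$. The empty intersection is the whole matrix. List these rectangles in decreasing order of $p+d$.

The first rectangle containing an entry corresponds to that entry's counts capped at $\tau$. The list therefore computes the same matrix, and $\operatorname{pr}(A)\le(K+1)^{2\tau}$. An algorithm as in the statement would contradict Theorem 2 for sufficiently small $\varepsilon$. □

## 6 Related Work

Vaidya, Atluri, and Guo [22] formalized ordinary role mining and proved it NP-hard. The closest predecessor of Theorem 1 is the $N^{1-\varepsilon}$ inapproximability of Boolean rank due to Chalermsook, Heydrich, Holm, and Karrenbauer [3]. Theorem 1 implies that result, and also rules out algorithms whose output may contain denials. The hardness results of [1] concern a fixed factor. Li et al. [2] introduced a policy combining language based in part on linear constraints, which motivates Definition 4.

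Priority lists of arbitrary rectangles appear in communication complexity as rectangle overlays [12]. Our processing of a list by deletions follows Impagliazzo and Williams [11]. The geometric rule lists of Applegate et al. [23] use intervals in a fixed order and pose a different problem. Our cleaning steps are versions of the Erdős–Rado sunflower argument [15].

Theorem 3 starts from Manurangsi's biclique gap [6] and uses randomized products in the tradition of Berman and Schnitger [16]. Its additional features are the small cover of all the ones in the YES case and the absence of large rectangles of either value in the NO case.

The tools behind Theorem 4 are established ones: margin complexity [17], random projection of large-margin representations [18], maximum-margin matrix factorization [19], and hyperplane rounding [20]. We apply them to obtain a guarantee against the CRM optimum. The main new arguments in this paper are the lower bounds of Section 4.

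## 7 Conclusions

Unless $\mathrm P=\mathrm{NP}$, overriding denials do not improve the worst-case approximability exponent of role mining. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, neither priorities nor bounded counting allow efficient mining of policies of size polynomial in the ordinary optimum and the logarithm of the matrix size. Every monotone linear counting function that does not saturate allows it.

This tractability has a cost. A negative vote does not enforce separation of duty as a veto does, and Algorithm 1 need not recover the organization's original roles. Two questions remain open here: whether the exponent $1-\varepsilon$ for priority lists can be proved without SSEH, and whether the powers of $k$ in Theorem 4 can be reduced.
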